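\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Two-point marginals or NP-hardness:\\ the worst-case bias of the independence assumption\\ for analytic monotone copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two ordinal grades are cut at free thresholds from a pair with copula $C$, and $S_C(g)$ is the largest error in the mean of a table $g$ that results from treating the grades as independent. Loginov showed that, under weak Gaussian dependence, marginals with two atoms give this worst case to first order. We ask whether some fixed number of atoms gives it exactly, and whether it can be computed. For an arbitrary copula, two atoms suffice for all tables if and only if $C(u,v)-uv$ is a multiple of the coverage function of a random rectangle containing a fixed point. For copulas that are real-analytic in the open square and conditionally increasing or decreasing, we prove that there is no intermediate case. If two atoms do not suffice, then some $m\times m$ tables need $m-O(1)$ atoms in both marginals, $k$ atoms can miss a fraction of order $k^{-2}$ of the worst case, and computing $S_C(g)$ is NP-hard. Under an additional bound on the derivatives of the density, the order $k^{-2}$ is exact, and relative error $\delta$ is reached by examining $(m/\delta)^{O(\delta^{-1/2})}$ pairs of marginals. The exponent $1/2$ cannot be lowered unless the exponential time hypothesis fails. The hard case and the matching bounds cover every Gaussian copula with correlation $0<|\lambda|<1$. A frailty copula is in the easy case exactly when its frailty takes at most two values.
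\end{abstract}

\noindent\textbf{Keywords:} copula, ordinal data, extremal marginals, stochastic monotonicity, cut norm, NP-hardness, approximation scheme

\noindent\textbf{Classification:} 62H05, 60E15, 68Q17

\section{INTRODUCTION}

Let $(U,V)$ have copula $C$. Thresholds $z=(u_1\le\dots\le u_{r-1};\,v_1\le\dots\le v_{r'-1})$ in $[0,1]$ define grades $X\in[r]$ and $Y\in[r']$, with $X\le i$ when $U\le u_i$ and $Y\le j$ when $V\le v_j$. Choosing $z$ is the same as choosing the two marginal laws. Put $\Pi(u,v)=uv$ and $D=C-\Pi$. For a table $g:[r]\times[r']\to\R$, the bias of the independence computation is
\begin{equation}\label{eq:bias}
B_C(g;z)=\E_Cg(X,Y)-\E_\Pi g(X,Y)=\sum_{i,j}\Delta_{ij}(g)\,D(u_i,v_j),
\end{equation}
where $\Delta_{ij}(g)=g(i+1,j+1)-g(i+1,j)-g(i,j+1)+g(i,j)$; see \cite[Lemma 2.1]{L1}. Loginov \cite{L1} introduced the worst case $S_C(g)=\max_z|B_C(g;z)|$, together with the quantities
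\[
\eps=\max|D|,\qquad \rho(g)=\max_{i<i',\,j<j'}|g(i',j')-g(i',j)-g(i,j')+g(i,j)|.
\]
His Proposition 2.3 and Theorem 3.2 give
\begin{equation}\label{eq:bracket}
\eps\rho(g)\le S_C(g)\le\rho(g).
\end{equation}
The left side is the largest absolute bias produced by marginals with two atoms. It equals $S_C(g)$ when $D$ is a product of nonnegative unimodal factors, and it is correct to first order in the parameter for the Gaussian and several other families \cite{L1}.

Beyond first order little is known. Section 6 of \cite{L1} reports a $4\times4$ table for which the best marginals found under a Gaussian copula use all four grades. These marginals come from heuristic optimisation, with no guarantee of optimality. One might hope that two atoms only have to be replaced by a larger number, depending on the copula but not on the table. The search could then be confined to polynomially many supports. We ask whether such a number exists, and whether $S_C(g)$ can be computed efficiently in any other way.

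Let $S_C^{(k)}(g)$ be the maximum of $|B_C(g;z)|$ over marginals with at most $k$ atoms each, and put
\[
e_k(C)=\sup_g\frac{S_C(g)-S_C^{(k)}(g)}{\rho(g)},\qquad k\ge2,
\]
where $g$ runs over tables of all sizes with $\rho(g)>0$. By \eqref{eq:bracket}, $e_k(C)$ is also the largest relative loss, up to a factor depending on $C$. We call $C$ \emph{analytic} if it is real-analytic on $(0,1)^2$. We call it \emph{monotone} if it is concave in each argument, or convex in each argument. Concavity means that each of $U,V$ is stochastically increasing in the other; such copulas are called conditionally increasing \cite{MS}.

\medskip\noindent\textbf{Results.} Theorem~\ref{thm:two} describes all copulas with $e_2(C)=0$: up to a constant factor, $D(u,v)$ is the probability that a random rectangle containing a fixed point covers $(u,v)$. The main result, Theorem~\ref{thm:main}, is a dichotomy for analytic monotone copulas. Either $e_2(C)=0$, so that $S_C(g)=\eps\rho(g)$ is given by a formula, or
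\begin{itemize}
\item the worst-case marginals of some $m\times m$ tables use all but boundedly many grades;
\item $e_k(C)\ge\gamma k^{-2}$ for all $k$, with $\gamma=\gamma(C)>0$;
\item for this one fixed copula, computing $S_C(g)$ is NP-hard, even for monotone integer tables.
\end{itemize}
Under a bound on the derivatives of the density, Theorem~\ref{thm:upper} gives the matching estimate $e_k(C)=O(k^{-2})$ and an approximation scheme. In the hard case, the power of $\delta$ in the exponent of that scheme is optimal under the exponential time hypothesis. Corollary~\ref{cor:families} places the Gaussian and Plackett copulas, and the Clayton, Gumbel, Joe, Frank and Ali--Mikhail--Haq frailty copulas, in the hard case with these sharp orders. This holds however weak the dependence is, provided that it is not zero.

\medskip\noindent\textbf{Relation to earlier work.} Hoeffding's reduction to laws with few atoms \cite{H} uses linearity of an expectation in each marginal, which is lost when a copula is held fixed. The opposite problem, with known marginals and a varying copula, leads to linear programs; see \cite{L2} for the present setting. In \cite[Section 7]{L1} the easily computed index $\rho$ is contrasted with the cut norm, whose hardness is due to Alon and Naor \cite{AN}. Our reduction shows that a cut-norm problem is nevertheless encoded in $S_C$, and it uses their encoding of maximum cut. The representation in Theorem~\ref{thm:two} resembles Shepp's block unimodality, for which see \cite{DJ}. The order $k^{-2}$ is familiar from scalar quantisation \cite{GL}, and our upper bound uses the averaging over shifted grids of Scott \cite{Sc}. The main new step is to show that a single table violating $S_C(g)=\eps\rho(g)$ yields tables that hold any number of thresholds at controlled positions. We know of no earlier result on the complexity of $S_C$, or on the growth of the number of atoms that it requires.

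\section{WHEN TWO ATOMS SUFFICE}

Throughout, $C\ne\Pi$. A \emph{peak} is a point where $|D|=\eps$. Every real matrix $A$ equals $\Delta(g)$ for some table $g$, so we also write $S(A)$ and $\rho(A)$. Then $\rho(A)$ is the largest absolute sum over a block $I\times J$, where $I$ and $J$ are intervals of indices. We put $\|A\|_1=\sum|A_{ij}|$ and
\[
P(z)=\bigl(D(u_i,v_j)\bigr)_{i,j},
\]
so that the bias is $\langle A,P(z)\rangle$. A \emph{rectangle} is a product of two closed subintervals of $[0,1]$, possibly degenerate.

\begin{theorem}\label{thm:two}
For any copula $C\ne\Pi$, we have $e_2(C)=0$ if and only if there are a sign, a point $(u^*,v^*)$ and a random rectangle $R$ containing this point such that
\begin{equation}\label{eq:cover}
D(u,v)=\pm\,\eps\,\Prob\{(u,v)\in R\}\qquad\text{for all }u,v\in[0,1].
\end{equation}
\end{theorem}

\begin{proof}
Under \eqref{eq:cover}, the bias is $\pm\eps$ times the expected sum of the $A_{ij}$ with $(u_i,v_j)\in R$. These indices form a block or the empty set, so $S(A)\le\eps\rho(A)$.

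Conversely, let $e_2(C)=0$. Fix a peak $(u^*,v^*)$ and, changing the sign of $D$ if necessary, assume $D(u^*,v^*)=\eps$. Let $z_n$ consist of the multiples of $2^{-n}$ on both axes, together with $u^*$ and $v^*$. Since $\langle A,P(z_n)\rangle\le\eps\rho(A)$ for all $A$, the separation theorem shows that $P(z_n)/\eps$ is a convex combination of matrices $\pm\mathbf 1_{I\times J}$. Its entry at the peak is $1$. Hence only plus signs occur, and every block used contains the peak. This gives a random rectangle $R_n\ni(u^*,v^*)$ for which \eqref{eq:cover} holds at the nodes of $z_n$.

Along a subsequence, the four endpoints of $R_n$ converge jointly in law to those of a random rectangle $R\ni(u^*,v^*)$. Let $\pi(u,v)=\Prob\{(u,v)\in R\}$. Covering a given point is a closed condition on the endpoints, so $\pi\ge D/\eps$ at all nodes. As $\pi$ is upper semicontinuous, this holds everywhere.

For the reverse inequality, let $u>u^*$ and $v>v^*$, and take a node $(u',v')$ with $u^*<u'<u$ and $v^*<v'<v$. If $R$ covers $(u,v)$, its upper endpoints strictly exceed $u'$ and $v'$. This is an open condition, and it forces $(u',v')$ to be covered. Hence $\pi(u,v)\le D(u',v')/\eps$, and we let $(u',v')\to(u,v)$. The other quadrants are symmetric. If $u=u^*$, take $u'=u^*$ and impose no condition on that axis; likewise if $v=v^*$.
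\end{proof}

\begin{corollary}\label{cor:test}
If $C\neq\Pi$ is differentiable on $(0,1)^2$ and $e_2(C)=0$, then there is $u^*\in(0,1)$ with $\partial_uC(u^*,v)=v$ for all $v\in(0,1)$.
\end{corollary}

\begin{proof}
In \eqref{eq:cover}, $(u,v)\in R$ implies $(u^*,v)\in R$. So every section $D(\cdot,v)$ has an extremum at $u^*$.
\end{proof}

\section{THREE LEMMAS ON ANALYTIC MONOTONE COPULAS}\label{sec:lemmas}

In this section and the next, $C$ is analytic and monotone. The quantities $S_C$ and $S_C^{(k)}$ do not change when $D$ is replaced by $-D$, so we assume that $D$ is concave in each argument.

\begin{lemma}[Peaks]\label{lem:peaks}
The function $D$ is positive on $(0,1)^2$, its sections through interior points are strictly concave, and it has finitely many peaks.
\end{lemma}

\begin{proof}
The sections are concave and vanish at both ends. So $D\ge0$, and positivity at one point spreads first along a horizontal line and then to the whole open square. A section that is affine on an interval is affine throughout, by analyticity, and hence zero. This proves strict concavity. In particular, each horizontal or vertical line contains at most one peak.

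Let $(u^*,v^*)$ be a peak. By the Weierstrass preparation theorem applied to $\eps-D$, the nearby peaks are the real zeros of a monic polynomial in $v$, with coefficients real-analytic in $u$, whose roots all tend to $v^*$ as $u\to u^*$. After removing repeated factors, its roots are simple for $u\ne u^*$ near $u^*$. The number of real roots is then constant on each side of $u^*$. It has the parity of the degree and is at most one, so it is the same on both sides. Thus a peak is either isolated or lies on a curve of peaks over a neighbourhood of $u^*$. The set of non-isolated peaks therefore has a projection on the $u$-axis that is both open and compact, and so it is empty. A compact set of isolated points is finite.
\end{proof}

The next lemma provides a matrix that holds finitely many thresholds near fixed positions.

\begin{lemma}[Anchor]\label{lem:anchor}
Let $e_2(C)>0$. There is a finite system of thresholds $z^0$, all in $(0,1)$, such that $P(z^0)$ has rank at least two, a peak is a node of $z^0$, and the following holds. For every open neighbourhood $\mathcal U$ of $z^0$ and every $M>0$ there is an integer matrix $H$ with
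\begin{equation}\label{eq:anchor}
\begin{aligned}
\langle H,P(z)\rangle&\le\langle H,P(z^0)\rangle-M&&\text{for } z\notin\mathcal U,\\
-\langle H,P(z)\rangle&\le\langle H,P(z^0)\rangle-M&&\text{for all } z.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
For each matrix size, let $\mathcal K$ be the convex hull of the compact set of all matrices $\pm P(z)$. Every extreme point of $\mathcal K$ belongs to that set. Call $z$ \emph{extreme} if $P(z)$ is an extreme point of $\mathcal K$. Let $\mathcal Z$ be the class of extreme systems, of all sizes, that have all thresholds in $(0,1)$ and satisfy $\operatorname{rank}P(z)\ge2$.

\emph{The class $\mathcal Z$ is not empty.} There are $A$ and an extreme $z$ with $|\langle A,P(z)\rangle|>\eps\rho(A)$. If $P(z)$ had rank at most one, it would equal $\eps w\tilde w^\top$ with unimodal vectors $w,\tilde w$ whose entries lie in $[0,1]$. The superlevel sets of these vectors are intervals, so $|w^\top A\tilde w|\le\rho(A)$, as in \cite[Lemma 2.2]{L1}. This is a contradiction. Now delete the thresholds equal to $0$ or $1$, which give zero rows and columns. The rank is unchanged. Extremality is preserved, because a convex decomposition of the smaller matrix can be padded with zeros to give one of the larger.

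\emph{Choice of $z^0$.} Let $n(z)$ be the number of peaks among the nodes of $z$. Since no two peaks share a coordinate, $n(z)$ is the number of distinct rows of $P(z)$ that contain the value $\eps$. In particular it depends only on $P(z)$. By Lemma~\ref{lem:peaks} we can choose $z^0\in\mathcal Z$ with $n(z^0)$ maximal. Let $(u^*,v^*)$ be the leftmost peak of $D$. We claim that it is a node of every $z$ with $P(z)=P(z^0)$.

Suppose that it is not a node of such a $z$. Insert $u^*$ and $v^*$ into $z$ in their proper order, as a new row $i_*$ and a new column $j_*$. Let $\mathcal K'$ be the hull for the enlarged size. Let $\mathcal F$ be the set of matrices in $\mathcal K'$ that have entry $\eps$ at $(i_*,j_*)$ and reduce to $P(z^0)$ when this row and column are deleted. The set $\mathcal F$ is not empty. It is a face of $\mathcal K'$, because deletion maps $\mathcal K'$ linearly into $\mathcal K$, the matrix $P(z^0)$ is extreme, and no entry can exceed $\eps$. Each extreme point of $\mathcal F$ is therefore $P(z')$ for some $z'\in\mathcal Z$, with $n(z')\ge1$. This already contradicts maximality if $n(z^0)=0$.

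Otherwise, let $i_1$ be the first row of $P(z^0)$ containing $\eps$, say in column $j_1$. Then $u^*<u_{i_1}$, so the new row precedes row $i_1$, and $D(u^*,v_{j_1})<\eps$. Choose an extreme point $P(z')$ of $\mathcal F$ that minimises the entry $(i_*,j_1)$. That entry is below $\eps$, so $u'_{i_*}<u'_{i_1}$. The peak $(u'_{i_*},v'_{j_*})$ thus lies to the left of the $n(z^0)$ peaks at the old nodes of $z'$. Hence $n(z')>n(z^0)$, a contradiction. The claim follows.

\emph{Uniqueness and separation.} Let $P(z)=P(z^0)$, and define $(i_1,j_1)$ as above. By the claim, $(u_{i_1},v_{j_1})=(u^*,v^*)$. The section $D(\cdot,v^*)$ is strictly monotone on each side of $u^*$. So $u_i$ is determined by the entry $(i,j_1)$ and by whether $i\le i_1$. The same holds for $v_j$, and hence $z=z^0$.

Consequently the compact subset $\{P(z):z\notin\mathcal U\}\cup\{-P(z):z\text{ arbitrary}\}$ of $\mathcal K$ does not contain $P(z^0)$. Neither does its convex hull, since $P(z^0)$ is extreme. Separate the two strictly by a rational matrix, and take a large integer multiple of it.
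\end{proof}

Keep $z^0$ and $(i_1,j_1)$ from this proof. As the rank is at least two, there are a column $j_2$ of $P(z^0)$ not proportional to column $j_1$ and a row $i_2$ not proportional to row $i_1$. For signs $\sigma,\tilde\sigma$ and numbers $t_0,\tilde t_0$, define
\[
F_{t,z}(u)=\sigma D(u,v_{j_2})+(t_0+t)D(u,v_{j_1}),\qquad
\tilde F_{t,z}(v)=\tilde\sigma D(u_{i_2},v)+(\tilde t_0+t)D(u_{i_1},v).
\]
A new row with two nonzero entries adds a multiple of $F_{t,z}$ to the bias. We show that it can hold its own threshold at an adjustable position.

\begin{lemma}[Quadratic maxima]\label{lem:wells}
One can choose $\sigma,\tilde\sigma$, rational $t_0,\tilde t_0$, a point $(\hat a,\hat b)\in(0,1)^2$ with $\omega:=D_{uv}(\hat a,\hat b)\ne0$, and constants $\alpha,\tilde\alpha,\kappa>0$ with the following property. For all $\zeta,d_0>0$ there are an open neighbourhood $\mathcal U$ of $z^0$ and a rational $\ell\in(0,1]$ such that, for $z\in\mathcal U$ and $0\le t\le\ell$, there is $a=a(t,z)\in(0,u_1)$ with
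\begin{gather}
F_{t,z}(u)\le F_{t,z}(a)-\kappa(u-a)^2\qquad(0\le u\le u_1),\label{eq:well}\\
|a-\hat a|\le d_0,\qquad|\partial_ta-\alpha|\le\zeta\alpha.\label{eq:speed}
\end{gather}
The same holds for $\tilde F_{t,z}$ on $[0,v_1]$, with $b(t,z),\hat b,\tilde\alpha$ in place of $a(t,z),\hat a,\alpha$.
\end{lemma}

\begin{proof}
Put $f_1=D(\cdot,v^*)$ and $f_2=D(\cdot,v^0_{j_2})$. Since $u^0_1\le u^*$, we have $f_1'>0$ on $(0,u_1^0)$. So $f_2=\phi\circ f_1$ on $[0,u_1^0]$, where $\phi$ is continuous on $[0,f_1(u_1^0)]$, analytic inside, and $\phi(0)=0$. The function $\phi$ is not affine, since otherwise $f_2$ would be proportional to $f_1$ everywhere, by analyticity.

Choose $\sigma$ so that $\sigma\phi$ exceeds its chord somewhere. For $t_0$ in an open interval, all maximisers of $\sigma\phi(s)+t_0s$ are then interior. The maximum is a convex function of $t_0$, and every maximiser is a subgradient of it. So the maximiser is unique for all but countably many $t_0$. Moreover, $\phi''$ has only countably many zeros, and each is a critical point for just one $t_0$. We can therefore choose $t_0$ so that $F_{0,z^0}$ has a unique maximiser $\hat a$ on $[0,u_1^0]$, with $\hat a$ interior and $F_{0,z^0}''(\hat a)<0$.

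As $(t,z)\to(0,z^0)$, the functions $F_{t,z}$ converge uniformly on $[0,1]$, and in $C^2$ near $\hat a$. Thus, for $(t,z)$ near $(0,z^0)$, they are uniformly strongly concave on a fixed interval around $\hat a$. On the rest of $[0,u_1]$ they lie below their maximum by a fixed margin. This gives \eqref{eq:well}. By the implicit function theorem, $a(t,z)$ is continuously differentiable, and
\[
\partial_ta(0,z^0)=-f_1'(\hat a)/F_{0,z^0}''(\hat a)=:\alpha>0.
\]
This gives \eqref{eq:speed}. The other axis is treated in the same way.

The argument also shows that all nearby values of $t_0$ and $\tilde t_0$ are admissible, and that $(\hat a,\hat b)$ fills an open set as they vary. The analytic function $D_{uv}$ is not identically zero, so it is nonzero on a dense open set. Hence $t_0,\tilde t_0$ can be taken rational with $\omega\ne0$.
\end{proof}

\section{THE DICHOTOMY}

We use two results from complexity theory.
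\begin{enumerate}
\item[(C1)] There are $\gamma_0\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to multigraphs with at most $n(\log n)^{O(1)}$ edges, such that an estimate of the maximum cut within $\gamma_0$ times the number of edges decides satisfiability. This is Dinur's PCP theorem of quasi-linear size \cite{Di}, followed by the linear-size gap-preserving reduction to maximum cut of \cite{PY}.
\item[(C2)] The exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ \cite{IPZ}.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $C\ne\Pi$ be analytic and monotone. Exactly one of the following holds.
\begin{enumerate}
\item[\rm(I)] $D$ has the form \eqref{eq:cover}, and $S_C(g)=\eps\rho(g)$ for every table $g$.
\item[\rm(II)] There are $m_0$ and $\gamma>0$, depending only on $C$, with the following properties.
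\begin{enumerate}
\item[\rm(a)] For every $m\ge2$ there is an $m\times m$ table such that, in every pair of marginals attaining $S_C(g)$, both marginals have at least $m-m_0$ atoms.
\item[\rm(b)] $e_k(C)\ge\gamma k^{-2}$ for all $k\ge2$.
\item[\rm(c)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes $S_C(g)$ for $m\times m$ tables within relative error $\gamma m^{-2}$.
\item[\rm(d)] Under ETH, there is no $\beta<\frac12$ for which an algorithm computes $S_C(g)$ for $m\times m$ tables within any given relative error $\delta$ in time $(m/\delta)^{O(\delta^{-\beta})}$.
\end{enumerate}
Parts {\rm(c)} and {\rm(d)} hold for tables that are nondecreasing in both grades and have integer entries of size $O(m^3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:two}, (I) is equivalent to $e_2(C)=0$, which is incompatible with (b). So let $e_2(C)>0$; we prove (II).

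\emph{Constants.} Take the data of Lemma~\ref{lem:wells}, and put $\zeta=\gamma_0/36$. Choose $d_0$ so that the closed square $\mathcal Q$ with centre $(\hat a,\hat b)$ and half-side $2d_0$ lies in $(0,1)^2$, and $|D_{uv}/\omega-1|\le\zeta$ on $\mathcal Q$. Take $\mathcal U$ and $\ell$ from Lemma~\ref{lem:wells}. Then take $H$ from Lemma~\ref{lem:anchor} with $M=M_0+1$, where $M_0=32+6|t_0|+6|\tilde t_0|$.

Each matrix $A$ below consists of $H$ and of new rows and columns placed in front of it. The absolute values of the new entries sum to at most $M_0$, so
\[
S(A),\ \rho(A)\le V_0:=\|H\|_1+M_0.
\]
From now on $z$ denotes only the thresholds belonging to $H$. Taking $z=z^0$ and all new thresholds equal to $0$ gives the bias $\langle H,P(z^0)\rangle$. By \eqref{eq:anchor}, therefore,
\begin{equation}\label{eq:loc}
\text{if the absolute bias exceeds }S(A)-1,\text{ then }z\in\mathcal U\text{ and the bias is positive.}
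\end{equation}
Appending zero rows or columns does not affect the problem, so all matrices can be made square.

\emph{Many atoms.} Let $N\ge1$, and let $w_0,\dots,w_N$ and $\tilde w_0,\dots,\tilde w_N$ be positive integers, each sequence with sum at most $6N$. Add rows with thresholds $p_0\le\dots\le p_N\le u_1$ and columns with thresholds $q_0\le\dots\le q_N\le v_1$. Let $A_0$ be the matrix whose bias is
\[
B_0=\langle H,P(z)\rangle+\frac1N\sum_{i=0}^Nw_iF_{i\ell/N,z}(p_i)+\frac1N\sum_{j=0}^N\tilde w_j\tilde F_{j\ell/N,z}(q_j).
\]
The absolute values of its new entries sum to at most $M_0-8$. For $z\in\mathcal U$, put $a_i=a(i\ell/N,z)$ and $b_j=b(j\ell/N,z)$. With $h=\alpha\ell/N$ and $\tilde h=\tilde\alpha\ell/N$, \eqref{eq:speed} gives
\begin{equation}\label{eq:gaps}
|a_i-a_{i-1}-h|\le\zeta h,\qquad|b_j-b_{j-1}-\tilde h|\le\zeta\tilde h.
\end{equation}
In particular both sequences are strictly increasing, so $p_i=a_i$, $q_j=b_j$ is an admissible choice. Let $\Lambda(z)$ be the value of $B_0$ at this choice. By \eqref{eq:well},
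\begin{equation}\label{eq:penalty}
B_0\le\Lambda(z)-\frac\kappa N\,T,\qquad T=\sum_iw_i(p_i-a_i)^2+\sum_j\tilde w_j(q_j-b_j)^2.
\end{equation}
Together with \eqref{eq:loc}, this shows that $S(A_0)=\sup_{\mathcal U}\Lambda$, and that every maximiser has $T=0$. Take all weights equal to $1$. The table then has $N+O(1)$ grades on each axis, and both worst-case marginals have at least $N+2$ atoms. This proves (a).

For (b), keep unit weights and let $N=2k$. If $X$ has at most $k$ atoms, the $p_i$ take at most $k+1$ values. Hence $p_{i-1}=p_i$ for at least $k$ indices $i$. When $z\in\mathcal U$, each such index satisfies
\[
(p_{i-1}-a_{i-1})^2+(p_i-a_i)^2\ge\tfrac12(a_i-a_{i-1})^2\ge h^2/8,
\]
so $T\ge kh^2/16$. By \eqref{eq:loc} and \eqref{eq:penalty}, the absolute bias falls short of $S(A_0)$ by at least $\min\{1,\kappa\alpha^2\ell^2/(128k^2)\}$. Since $\rho(A_0)\le V_0$, part (b) follows.

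\emph{Encoding a cut.} Take a loopless multigraph with $N/2$ edges and no isolated vertices. Following \cite{AN}, form a matrix $W$ with one column per vertex and two rows per edge. The first of these rows has entries $+1$ and $-1$ at the ends of the edge, and the second is its negative. Pad $W$ with zero columns to size $N\times N$. Then $\|W\|_1=2N$, and
\[
\Gamma=\max_{\xi,\tilde\xi\in[0,1]^N}\xi^\top W\tilde\xi
\]
is the size of the maximum cut. Indeed, the maximum is attained at $0$--$1$ vectors, and for fixed $\tilde\xi$ the two rows of an edge contribute at best $1$ if $\tilde\xi$ separates its ends and $0$ otherwise.

In $A_0$ we now use the weights
\[
w_i=1+\sum_j\bigl(|W_{ij}|+|W_{i+1,j}|\bigr),\qquad\tilde w_j=1+\sum_i\bigl(|W_{ij}|+|W_{i,j+1}|\bigr),
\]
where entries with an index outside $[N]$ are zero. Each sequence has sum $5N+1\le6N$. Insert a further row with threshold $x_i$ between $p_{i-1}$ and $p_i$, and a further column with threshold $y_j$ between $q_{j-1}$ and $q_j$, for $i,j\in[N]$. Let $\nu$ be the signed measure with distribution function $\sgn(\omega)D$, and put $R_{ij}=(p_{i-1},x_i]\times(q_{j-1},y_j]$. Each $\nu(R_{ij})$ is a signed sum of four values of $D$ at nodes. So, for $0<\eta\le1$, there is a matrix $A_1$ whose bias is
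\[
B_1=B_0+\frac\eta N\sum_{i,j}W_{ij}\,\nu(R_{ij}).
\]
The absolute values of its new entries sum to at most $M_0$.

\emph{Value of the encoding.} Fix $z\in\mathcal U$ and put $\mu=|\omega|h\tilde h$. Let $\bar x_i$ be the point of $[a_{i-1},a_i]$ nearest to $x_i$, and write $\bar x_i=a_{i-1}+\xi_i(a_i-a_{i-1})$. Define $\bar y_j$ and $\tilde\xi_j$ in the same way, and put $\bar R_{ij}=(a_{i-1},\bar x_i]\times(b_{j-1},\bar y_j]$. This rectangle lies in $\mathcal Q$. By \eqref{eq:gaps} and the inequality $(1+\zeta)^3-1\le7\zeta$,
\begin{equation}\label{eq:bilinear}
|\nu(\bar R_{ij})-\mu\,\xi_i\tilde\xi_j|\le7\zeta\mu.
\end{equation}

Next let $d_{ij}$ be the largest of $|p_{i-1}-a_{i-1}|$, $|p_i-a_i|$, $|q_{j-1}-b_{j-1}|$ and $|q_j-b_j|$. Since $p_{i-1}\le x_i\le p_i$ and $q_{j-1}\le y_j\le q_j$, corresponding endpoints of $R_{ij}$ and $\bar R_{ij}$ differ by at most $d_{ij}$. The sides of $\bar R_{ij}$ have length at most $\bar h=2\max(h,\tilde h)$.

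If $d_{ij}\le d_0$, both rectangles lie in $\mathcal Q$, where $|D_{uv}|\le2|\omega|$. Their symmetric difference has area at most $4d_{ij}(\bar h+d_{ij})$. Hence
\[
|\nu(R_{ij})-\nu(\bar R_{ij})|\le8|\omega|d_{ij}(\bar h+d_{ij})\le\zeta\mu+\Bigl(8|\omega|+\frac{16\omega^2\bar h^2}{\zeta\mu}\Bigr)d_{ij}^2 .
\]
If $d_{ij}>d_0$, the left side is at most $2\le2d_{ij}^2/d_0^2$, because $\pm\nu$ is a difference of two probability measures. The ratio $\bar h^2/\mu$ does not depend on $N$. So in both cases
\begin{equation}\label{eq:stable}
|\nu(R_{ij})-\nu(\bar R_{ij})|\le\zeta\mu+Ld_{ij}^2,
\end{equation}
with $L$ depending only on $C$. The weights were chosen so that $\sum_{i,j}|W_{ij}|d_{ij}^2\le T$. Fix a rational $\eta$ with $0<\eta\le\min(1,\kappa/L)$. Then \eqref{eq:penalty}, \eqref{eq:bilinear} and \eqref{eq:stable} give
\[
B_1\le\Lambda(z)-\frac{\kappa-\eta L}{N}\,T+\frac{\eta\mu}N(\Gamma+16\zeta N)\le\Lambda(z)+\frac{\eta\mu}N(\Gamma+16\zeta N).
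\]
Conversely, take $p_i=a_i$ and $q_j=b_j$, and choose $x_i,y_j$ so that $\xi^\top W\tilde\xi=\Gamma$. Then \eqref{eq:bilinear} gives $B_1\ge\Lambda(z)+\eta\mu(\Gamma-14\zeta N)/N$. Taking suprema over $z\in\mathcal U$ and using \eqref{eq:loc}, we obtain
\begin{equation}\label{eq:reduction}
\Bigl|\frac{N^3}{\gamma_1}\bigl(S(A_1)-S(A_0)\bigr)-\Gamma\Bigr|\le16\zeta N,\qquad\gamma_1=\eta|\omega|\alpha\tilde\alpha\ell^2.
\end{equation}

\emph{Hardness.} The matrices $A_0$ and $A_1$ are built in polynomial time from $W$ and finitely many fixed rational data; the construction never evaluates $C$. We pad them to tables of a common size $m=2N+O(1)$. Their entries have a common denominator $O(N^2)$. After clearing it, the table
\[
g(i,j)=\sum_{i'<i,\,j'<j}A_{i'j'}+(i+j)\|A\|_1
\]
has $\Delta(g)=A$, is nondecreasing in both grades, and has integer entries of size $O(m^3)$.

Suppose that $S(A_0)$ and $S(A_1)$ are known within relative error $\delta\le\zeta\gamma_1/(2V_0N^2)$. Replace $\gamma_1$ in \eqref{eq:reduction} by a fixed, sufficiently close rational number. We then obtain $\Gamma$ within $18\zeta N=\gamma_0N/2$, which by (C1) decides satisfiability. This proves (c).

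For (d), take $\delta$ of order $N^{-2}$; we may assume $\beta>0$. The two calls to the algorithm would take time $2^{O(N^{2\beta}\log N)}$. Since $N\le n(\log n)^{O(1)}$ and $2\beta<1$, this is $2^{o(n)}$, contrary to (C2).
\end{proof}

\section{A MATCHING UPPER BOUND}

Neither analyticity nor monotonicity is needed in this section. We say that a copula has a \emph{regular density} $c$ if $c\in C^2((0,1)^2)$ and, for some constant $L$,
\begin{equation}\label{eq:regular}
\int_0^1|\partial_u^jc(u,v)|\,dv\le\frac{L}{(u(1-u))^{j}}\qquad(0<u<1,\ j=1,2),
\end{equation}
and the same holds with $u$ and $v$ interchanged. The density may be unbounded near the corners.

\begin{theorem}\label{thm:upper}
If $C\neq\Pi$ is absolutely continuous, then $e_k(C)\to0$. If it has a regular density, then $e_k(C)=O(k^{-2})$. In the latter case, for $m\times m$ tables and $0<\delta<1$, the maximum of $|B_C(g;\cdot)|$ over an explicit set of $(m/\delta)^{O(\delta^{-1/2})}$ pairs of marginals is at least $(1-\delta)S_C(g)$. The implied constants depend only on $C$.
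\end{theorem}

\begin{proof}
\emph{Rounding to $k$ atoms.} Replacing $g(i,j)$ by $g(i,j)-g(i,1)-g(1,j)+g(1,1)$ changes no bias, so we may assume $|g|\le\rho(g)$. Let $\Psi$ be the distribution function with density $140x^3(1-x)^3$ on $[0,1]$. Put
\[
f(x,y)=\bigl(c(\Psi(x),\Psi(y))-1\bigr)\Psi'(x)\Psi'(y)
\]
on $(0,1)^2$, and $f=0$ elsewhere in $\R^2$. Fix thresholds, regard the grades as nondecreasing functions $X(u)$ and $Y(v)$, and put $G(x,y)=g(X(\Psi(x)),Y(\Psi(y)))$. The bias is $\iint Gf$.

Let $h=1/(k-1)$, and let $s,s'$ be independent and uniform on $[0,h)$. Define a new grade that equals $X(\Psi(s+lh))$ when $\Psi^{-1}(U)$ lies in the cell $(s+lh-h/2,\,s+lh+h/2]$, $l\in\mathbb Z$. It is nondecreasing in $U$, and it has at most $k$ atoms because at most $k$ cells meet $(0,1)$. Treat $Y$ in the same way, using $s'$.

Let $f_h(x,y)$ be the mean of $f$ over the square of side $h$ centred at $(x,y)$. The new bias is
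\[
h^2\sum_{l,l'}(Gf_h)(s+lh,\,s'+l'h),
\]
and its expectation is $\iint Gf_h$. Hence $|\iint Gf_h|\le S_C^{(k)}(g)$, and
\begin{equation}\label{eq:smooth}
e_k(C)\le\|f-f_h\|_{L^1}.
\end{equation}
The right side tends to zero for every integrable $f$.

\emph{The rate.} Assume \eqref{eq:regular}, and write $w=x(1-x)$. Then $\Psi(1-\Psi)$ is of exact order $w^4$, and $\Psi^{(j)}=O(w^{4-j})$ for $j\le3$. We have
\[
\partial_x^2f=\bigl[c_{uu}\Psi'(x)^3+3c_u\Psi'(x)\Psi''(x)+(c-1)\Psi'''(x)\bigr]\Psi'(y).
\]
Substituting $v=\Psi(y)$ in this formula and in those for $f$ and $\partial_xf$ gives
\[
\int|\partial_x^jf(x,y)|\,dy=O(w^{3-j}),\qquad j=0,1,2.
\]
So no boundary terms arise at $x=0$ or $x=1$, and the distributional derivative $\partial_x^2f$ is integrable on $\R^2$. The same holds for $\partial_y^2f$.

By Taylor's formula, centred averaging over an interval of length $h$ in $x$ changes $f$ by at most $h^2\|\partial_x^2f\|_{L^1}/24$ in $L^1$, and similarly in $y$. Averaging is a contraction, so
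\[
\|f-f_h\|_{L^1}\le\frac{h^2}{24}\bigl(\|\partial_x^2f\|_{L^1}+\|\partial_y^2f\|_{L^1}\bigr).
\]
With \eqref{eq:smooth}, this gives $e_k(C)=O(k^{-2})$.

\emph{Enumeration.} Choose $k=O(\delta^{-1/2})$ with $e_k(C)\le\delta\eps/2$, and put $Q=\lceil4k^2/(\delta\eps)\rceil$. For marginals with at most $k$ atoms, grouping equal thresholds turns \eqref{eq:bias} into at most $(k-1)^2$ values of $D$, with coefficients bounded by $\rho(g)$. The function $D$ is $1$-Lipschitz in each argument. Rounding all thresholds down to multiples of $1/Q$ therefore changes the bias by at most $2k^2\rho(g)/Q\le\delta\eps\rho(g)/2$, and it does not increase the number of atoms. There are at most $(m(Q+1))^{2k}$ pairs of such rounded marginals. The best of them loses at most $\delta\eps\rho(g)$, which is at most $\delta S_C(g)$ by \eqref{eq:bracket}.
\end{proof}

Suppose that $C$ can be evaluated at rational points in time polynomial in their bit length and in the inverse accuracy. Then the enumeration runs in time $(m/\delta)^{O(\delta^{-1/2})}$ on the tables of Theorem~\ref{thm:main}, to be compared with part (d) of that theorem.

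\section{COPULA FAMILIES AND EXAMPLES}

A \emph{frailty copula} has the form $C(u,v)=\psi(\psi^{-1}(u)+\psi^{-1}(v))$, where $\psi(x)=\E e^{-xZ}$ for a random variable $Z>0$. Given $Z$, the variables $U$ and $V$ are independent, each with distribution function $\exp(-Z\psi^{-1}(u))$ \cite{MO}. Parameters below follow \cite{J}.

\begin{corollary}\label{cor:families}
A frailty copula other than $\Pi$ is in case {\rm(I)} if $Z$ takes two values, and in case {\rm(II)} otherwise. The following copulas are in case {\rm(II)} and have regular densities, so that $e_k(C)$ is of exact order $k^{-2}$:
\begin{itemize}
\item Gaussian, $0<|\lambda|<1$, and Plackett, $0<\theta\ne1$;
\item Clayton and Frank, $\theta>0$; Gumbel and Joe, $\theta>1$; Ali--Mikhail--Haq, $0<\theta<1$.
\end{itemize}
\end{corollary}

\begin{proof}
\emph{Gaussian.} Given $U=u$, the variable $\Phi^{-1}(V)$ is normal with mean $\lambda a$ and variance $1-\lambda^2$, where $a=\Phi^{-1}(u)$. So the copula, which is symmetric and analytic, is monotone. No conditional law of $V$ is uniform, so Corollary~\ref{cor:test} excludes case (I). The first two $a$-derivatives of the conditional density have constant $L^1$ norms. Moreover $a'=1/\varphi(a)$ and $a''=a/\varphi(a)^2$, and $\varphi(a)$ is at least a constant times $(1+|a|)u(1-u)$. This gives \eqref{eq:regular}.

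\emph{Plackett.} Put $t=\theta-1$ and $J=(1+t(u+v))^2-4\theta tuv$, which is positive on $[0,1]^2$. Then $C=(1+t(u+v)-\sqrt J)/(2t)$ is analytic on the closed square, so its density is regular. It is symmetric, and monotone because $C_{uu}=-2\theta tv(1-v)J^{-3/2}$. Its density satisfies $c(u,0)=\theta/(1+tu)^2$ and $c(u,1)=\theta/(\theta-tu)^2$. Both values equal $1$ only if $1+\theta=2\sqrt\theta$, that is, $\theta=1$. So Corollary~\ref{cor:test} excludes case (I).

\emph{Frailty copulas.} These are symmetric and analytic. With $x=\psi^{-1}(u)$ and $y=\psi^{-1}(v)$ we have $\partial_uC=\psi'(x+y)/\psi'(x)$. This is nonincreasing in $u$, since $-\psi'$ is log-convex, so $C$ is monotone.

In case (I), Corollary~\ref{cor:test} gives $x^*>0$ with $\psi'(x^*+y)=\psi'(x^*)\psi(y)$ for all $y>0$. By uniqueness of Laplace transforms, $Ze^{-x^*Z}=-\psi'(x^*)$ almost surely. Hence $Z$ takes at most two values. Conversely, $D(u,v)$ is the covariance of $e^{-xZ}$ and $e^{-yZ}$. If $Z$ takes two values, this is a product of a function of $u$ and a function of $v$. The factors can be taken nonnegative and concave, so $S_C=\eps\rho$ by \cite[Lemma 2.2]{L1}.

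The five named families have gamma, logarithmic, positive stable, Sibuya and geometric frailties \cite{J}, all with infinite support. It remains to check \eqref{eq:regular}. The density $c(u,\cdot)$ is a mixture of fixed probability densities, the mixing law being that of $Z$ reweighted by $Ze^{-xZ}$. This law is an exponential family in $x$, with mean $-\psi''/\psi'$ and second moment $m_2=\psi'''/\psi'$. Its first two $x$-derivatives have total variation norms at most $\sqrt{m_2}$ and $2m_2$. Since $|dx/du|=1/|\psi'|$ and $|d^2x/du^2|\le\sqrt{m_2}/\psi'^2$, we get
\[
\int|c_u|\,dv\le\bigl(\psi'''/\psi'^3\bigr)^{1/2},\qquad\int|c_{uu}|\,dv\le3\,\psi'''/\psi'^3.
\]
So it suffices that $\psi^2(1-\psi)^2\psi'''/\psi'^3$ be bounded. As $x\to\infty$, it tends to $(1+\theta)(1+2\theta)$ for Clayton and to $1$ for the other four families. At $x=0$ the Clayton, Frank and Ali--Mikhail--Haq generators are smooth, with $\psi'(0)<0$. For Gumbel and Joe, as $x\to0$, the function $1-\psi$ is of order $x^{1/\theta}$ and $|\psi^{(j)}|$ is of order $x^{1/\theta-j}$ for $j=1,2,3$. The expression is bounded in every case.
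\end{proof}

\begin{example}[A transition within a polynomial family]
Put $A(u)=4u(1-u)$ and $s=A(u)A(v)$, and let
\[
C_\beta(u,v)=uv+\frac{s-\beta s^2}{16},\qquad0\le\beta\le\tfrac12.
\]
Its density is $1+(1-4\beta s)(1-2u)(1-2v)\ge0$. It is monotone, since $s-\beta s^2$ is concave and increasing on $[0,1]$, and its only peak is $(\frac12,\frac12)$.

For $\beta\le\frac14$, the function $(xy-\beta x^2y^2)/(1-\beta)$ is the distribution function of a pair $(T_1,T_2)$ in $[0,1]^2$. The rectangle $\{A\ge T_1\}\times\{A\ge T_2\}$ then satisfies \eqref{eq:cover}. So $S_{C_\beta}(g)=(1-\beta)\rho(g)/16$ for every table, although $D$ is not a product when $\beta>0$.

For $\beta>\frac14$, we have $D_{uv}<0$ just below and to the left of the peak. In that quadrant the right side of \eqref{eq:cover} is a positive multiple of the distribution function of the lower corner of $R$, so \eqref{eq:cover} is impossible. Case (II) therefore holds exactly when $\beta>\frac14$. Every member of the family satisfies the condition of Corollary~\ref{cor:test}, which is thus not sufficient.
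\end{example}

\section{DISCUSSION}

\noindent\textbf{Neither hypothesis of the dichotomy can be dropped.} Suppose that $C$ is bilinear on each cell of a $k\times k$ grid. Round every threshold to an end of its cell, preserving its mean, using one uniform random variable for each axis. This preserves the order of the thresholds and the expected bias, so $e_k(C)=0$. Now take the uniform law on three diagonal squares of side $\frac13$. Its copula is monotone and has $e_3=0$. It has peaks at $(\frac13,\frac13)$ and $(\frac23,\frac23)$ but not at $(\frac13,\frac23)$, which \eqref{eq:cover} forbids, so $e_2>0$.

For an analytic example that is not monotone, take $D=A(u)A(v)$ with $A(u)=u(1-u)(1-2u)$. The function $A$ has three intervals of monotonicity, and the same rounding, now preserving the mean of $A$, gives $e_3=0$. Since $D$ changes sign, $e_2>0$.

\medskip\noindent\textbf{First order and exact value.} For the Gaussian copula, $S_C(g)=|\lambda|\rho(g)/(2\pi)+O(\lambda^2)$ by \cite{L1}. Our results show that, unless $\mathrm P=\mathrm{NP}$, no efficiently computable index of the table can turn this into an identity at any fixed $\lambda$ with $0<|\lambda|<1$. The constants in Theorem~\ref{thm:main} come from compactness arguments and are not explicit. The theorem concerns large tables, and it does not say how much is lost on a given small one.

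\medskip\noindent\textbf{Open questions.} We do not know which copulas outside the analytic monotone class have $e_k(C)=0$ for some $k\ge3$. Nor do we know whether hardness persists for tables with a bounded number of output grades. Finally, our lower bound leaves room for a scheme with running time $f(\delta)\,m^{O(1)}$, in which the power of $m$ does not grow with the accuracy.

\end{document}
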